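# When Prototype Calibration Meets Pseudo-Label Errors: The Optimal Radius for Strict Improvement in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The PUFE framework of Tang, Pu and Tian strictly improves a class prototype provided that its pseudo-centroid is already better than that prototype. We determine when any method can guarantee strict improvement. In our model a class is a spherical Gaussian, the prototype error has $d$ degrees of freedom, and a worst-case selector replaces up to a fraction $\eta\le 1/10$ of $k$ pseudo-instances. For failure probabilities $\delta\le 1/10$ outside the window $(\eta/2,2\eta)$, we find the smallest correctable prototype error up to universal constants. For $\delta\ge2\eta$ it is bounded independently of $d$. In high dimension it is then of order $\sqrt{\eta\log(1/\delta)/\delta}$ noise units, so confidence has a polynomial price even for Gaussian classes. For $\delta\le\eta/2$ it grows like $\sqrt{\eta d/k}$. When $1/\eta$ is an integer, the transition occurs exactly at $\delta=\eta$.

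## 1. Introduction

Generalized zero-shot learning (GZSL) recognizes a class through a semantic prototype, which may lie far from the class's embeddings. PUFE (Tang, Pu & Tian, 2026) corrects this at test time. It filters the test set with a positive-unlabeled (PU) classifier, assigns pseudo-labels, and moves each prototype toward the centroid of its pseudo-instances.

Their Theorem 4.2 states that this step strictly increases the similarity to the true class center. It assumes $\varepsilon_e<\varepsilon_s$, where $\varepsilon_e$ is the error of the pseudo-centroid and $\varepsilon_s$ is the error of the prototype. Even the average of $k$ correctly labeled instances with noise level $\sigma$ has error about $\sigma\sqrt{d/k}$. In high dimension, the assumption therefore calls for many instances or a poor prototype.

Strict improvement needs less than an accurate centroid. It needs only a direction at an acute angle to the required correction. We ask how large the prototype error must be before such a direction can be found from imperfect pseudo-instances, and call the answer the **calibration radius**.

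For spherical Gaussian classes and worst-case selection errors, we make three contributions.

(1) We determine the radius up to universal constants, jointly in $k,d,\eta,\delta$, for $\eta,\delta\le1/10$ and $\delta\notin(\eta/2,2\eta)$. The lower bound covers all randomized rules and counts an arbitrarily small gain as a success.

(2) We prove a confidence barrier. In sufficiently high dimension, every rule fails with worst-case probability at least about $\eta$. A single random pseudo-instance nearly attains this level when the prototype error is large compared with $\sigma$.

(3) We show that PUFE's fusion formula attains the radius once its centroid and its weight are changed. The condition $\varepsilon_e<\varepsilon_s$ is replaced by an explicit condition on the prototype error.

## 2. Related Work

### 2.1. Improving a Given Point

Shrinking a noisy mean toward a fixed point goes back to James and Stein (1961). Positive correlation with a target vector, in expectation, is part of the resilience criterion of Blanchard et al. (2017) for gradient aggregation. To our knowledge, the minimax conditions for strict improvement with a prescribed probability under contamination have not been determined.

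### 2.2. Robust Statistics

Take $\sigma=1$ in this subsection.

**Estimation and testing.** The optimal error for a contaminated Gaussian mean is of order $\sqrt{d/k}+\eta$ (Diakonikolas & Kane, 2023). Testing whether the mean is at distance $\varepsilon\lesssim1$ from a given point takes $\tilde\Theta(\sqrt d/\varepsilon^2+d\eta^2/\varepsilon^4)$ samples, when $\varepsilon$ exceeds $\eta$ by logarithmic factors (Narayanan, 2022; Canonne et al., 2023).

**Recovering the clean average.** The closest results are from 2026. Chen, Ding, Majid and McKelvie recover the uncorrupted sample mean to within $\tilde O(\eta+\sqrt{\eta d/k})$. This already gives the dimension-dependent branch of our upper bound up to logarithms. Iverson, Kamath, Mouzakis and Smith show that an adversary can move every accurate estimator by $\Omega(\eta+\sqrt{\eta d/k})$. Their bound does not restrict a rule that only chooses a direction. For $d\gg k$, such a rule can succeed far below that scale.

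**Borrowed techniques.** The clipped score is Huber's (1964). Subsampling against adaptive corruption is studied by Blanc et al. (2022). Defining the mean through a hidden block of samples follows the oblivious lower bound of Canonne et al. (2023); our version makes the block exactly independent of the data. Averaging over a partition is the classical argument for the divisible case of the Manickam–Miklós–Singhi conjecture (Manickam & Singhi, 1988). The moment-matching density in Appendix C adapts Diakonikolas, Kane and Stewart (2017).

## 3. The Calibration Framework

### 3.1. Pseudo-Instance Model

Fix a class with unit prototype $a\in\mathbb R^{d+1}$. Its embeddings follow $N(a+\theta,\sigma^2I)$, where the offset $\theta$ lies in $a^\perp\cong\mathbb R^d$. Any mean at an acute angle to $a$ has this form after rescaling. The true center is
$$\mu^*=(a+\theta)/\|a+\theta\|.$$
For $\|\theta\|\le1$, the prototype error $\varepsilon_s=\|a-\mu^*\|$ satisfies $\varepsilon_s\le\|\theta\|\le\sqrt2\,\varepsilon_s$.

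A **selector** sees $\theta$ and $k$ independent embeddings. It replaces at most $s=\eta k$ of them by arbitrary vectors, where $s$ is an integer and $1\le s\le k/10$. The result is the support set. We let the errors depend on the sample because the PU classifier is trained on the points that it selects.

Write $X_i$ and $Y_i$ for the components in $a^\perp$ of the clean and observed points. Thus $X_i\sim N(\theta,\sigma^2I_d)$.

**Definition 3.1 (Calibration Radius).** A *rule* maps the support set to a unit vector $a^{(1)}$. It may use $a$, all scalar parameters, and random coins hidden from the selector. It *fails* if $\langle a^{(1)},\mu^*\rangle\le\langle a,\mu^*\rangle$. Its *risk at radius* $\rho$ is the supremum of its failure probability over all $\|\theta\|\ge\rho$ and all selectors. The calibration radius $\rho^*$ is the infimum of the radii at which some rule has risk at most $\delta$.

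### 3.2. Calibration Rules

**Fusion.** Given a centroid $z\in a^\perp$, set
$$a^{(1)}=\frac{a+\lambda z}{\|a+\lambda z\|},\qquad \lambda=\min\Big\{1,\frac{\rho^2}{2\|z\|^2}\Big\}.\tag{1}$$
This is a normalized convex combination of $a$ and $(a+z)/\|a+z\|$, as in Eq. (22) of Tang et al.

**Lemma 3.2.** *Every rule fails when $\langle a^{(1)},\theta\rangle\le0$. Rule (1) succeeds when $\|\theta\|\ge\rho$ and $\langle z,\theta\rangle\ge\|\theta\|^2/2$.*

*Proof.* Success means $\langle a^{(1)},a+\theta\rangle>1$. The first claim follows from $\langle a^{(1)},a\rangle\le1$. For the second,
$$\langle a^{(1)},a+\theta\rangle=\frac{1+\lambda\langle z,\theta\rangle}{\sqrt{1+\lambda^2\|z\|^2}}\ge\sqrt{1+\lambda\rho^2/2}>1.\qquad\square$$

**Subsampled centroid.** Let $z$ be the average of $Y_i$ over a uniformly random set of $j$ indices.

**Clipped centroid.** Put $L=\log(1/\delta)$ and $\kappa=(d+L)/k$. For a large universal constant $A$, let
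$$t=A\sigma\Big(\sqrt{\kappa/\eta}+\sqrt{\log(e+\kappa/\eta^2)}\Big),\qquad\psi(x)=\max\{-t,\min\{x,t\}\}.\tag{2}$$
Choose
$$z\in\arg\min_m\ \sup_{\|v\|=1}|F_Y(m,v)|,\qquad F_Y(m,v)=\frac1k\sum_i\psi(\langle v,Y_i-m\rangle).\tag{3}$$
A minimizer exists because the objective is continuous, is at most $t$, and equals $t$ for large $\|m\|$.

## 4. Theoretical Analysis

Throughout, $c,C>0$ are universal constants that may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

### 4.1. The Optimal Radius

Define
$$H=\frac{\min\{1,d/k\}}{\eta^2},\qquad \mathcal R(D)=\sqrt{\frac Lk}+\eta\sqrt{\log(e+H)}+\sqrt{\eta D}.$$

**Theorem 4.1 (Calibration Radius).** *In the model of Section 3.1, for all $d\ge1$ and $0<\delta\le1/10$,*
$$\frac{\rho^*}{\sigma}\asymp\begin{cases}\mathcal R\big(\min\{d/k,\ L/\delta\}\big),&\delta\ge2\eta,\\[2pt] \mathcal R(d/k),&\delta\le\eta/2.\end{cases}$$
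*For $\eta/2<\delta<2\eta$, the first expression remains a lower bound and the second an upper bound, up to constants. The upper bounds are attained by (1) with one of the two centroids above.*

The lower bound also limits the hypothesis of Tang et al. A pseudo-centroid with $\varepsilon_e<\varepsilon_s$ is itself a successful output. Below $\rho^*$, no way of computing it from the support set can guarantee that hypothesis with probability $1-\delta$.

When $\delta\ge2\eta$ and $d\ge kL/\delta$, the radius is of order $\sigma\sqrt{\eta L/\delta}$. Hence no repetition or voting scheme can reduce the dependence on $1/\delta$ to a logarithm. This matters in GZSL, where a union bound over $K$ classes takes $\delta$ of order $1/K$.

### 4.2. The Confidence Barrier

The next theorem locates the change between the two regimes.

**Theorem 4.2 (Confidence Barrier).** *In the model of Section 3.1, let $\rho>0$.*

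*(a) Rule (1) with one random pseudo-instance has risk at most $\eta+e^{-\rho^2/(8\sigma^2)}$ at radius $\rho$.*

*(b) If $\rho\le\frac{\sigma}{21}\sqrt{\eta d/k}$, every rule has risk at least $1/\lceil1/\eta\rceil-e^{-2d}$ at radius $\rho$.*

Suppose that $1/\eta$ is an integer, and let $d\to\infty$ with $k,\eta,\delta$ fixed. Then $\rho^*/\sigma$ stays bounded if $\delta>\eta$, and grows like $\sqrt d$ if $\delta<\eta$.

Appendix A proves the upper bounds. Appendices B and C prove the lower bounds.

## 5. Comparison with Neighboring Tasks

Table 1 shows that a prototype can be improved at offsets where one cannot even test whether it is wrong.

*Table 1.* Offset scales for $\sigma=1$, $\delta=1/10$ and $\eta\le1/20$, omitting logarithms. The testing row applies to offsets of order at most one.

| Task | Scale |
|---|---|
| Estimating the mean | $\sqrt{d/k}+\eta$ |
| Testing the prototype | $d^{1/4}/\sqrt k+\sqrt\eta\,(d/k)^{1/4}+\eta$ |
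| Improving it by recovering the clean average | $1/\sqrt k+\sqrt{\eta d/k}+\eta$ |
| **Improving it optimally (Theorem 4.1)** | $1/\sqrt k+\sqrt{\eta\min\{1,d/k\}}+\eta$ |

At offset $\varepsilon$, the critical selection error is of order $\varepsilon^2$. If $\eta\le c\varepsilon^2$, improvement is possible in every dimension. If $\eta\ge C\varepsilon^2$, it requires $k\ge c\eta d/\varepsilon^2$.

## 6. Conclusion

For spherical Gaussian classes, we have found how far PUFE's strict-improvement guarantee can be extended when only the error rate of the selection is known. A particular PU classifier may make more benign errors than our worst-case selector. The guaranteed gain can be small in high dimension, and we do not give an efficient algorithm for (3). The radius under errors that are independent of the clean sample remains open.

## A. Guarantees for the Calibration Rules

The conditions in Lemma 3.2 are scale invariant, so we take $\sigma=1$ in all proofs. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Matrix norms are operator norms. We use two standard facts.

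**(F1)** A $j\times d$ standard Gaussian matrix satisfies $P(\|G\|>\sqrt j+\sqrt d+x)\le e^{-x^2/2}$. In particular, $E\|G\|^2\le C(j+d)$ (Davidson & Szarek, 2001).

**(F2)** Let $U$ be a continuous centered process on the unit ball of $\mathbb R^d$ with $U(0)=0$. Suppose $U(v)-U(v')$ has sub-Gaussian norm at most $B\|v-v'\|$. Then $\sup|U|\le CB(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).

### A.1. The Subsampled Centroid

Let $u=\theta/\|\theta\|$. The random index set meets a replaced point with probability at most $j\eta$. The average $\bar X_J$ of the clean points with those indices has law $N(\theta,I/j)$. Hence
$$P(\langle\bar X_J-\theta,u\rangle<-\rho/2)\le e^{-j\rho^2/8}.$$
By Lemma 3.2 and a union bound, the risk is at most $j\eta+e^{-j\rho^2/8}$. Taking $j=1$ proves Theorem 4.2(a).

If $\delta\ge2\eta$, take $j=\lfloor\delta/(2\eta)\rfloor$, which lies in $[\delta/(4\eta),k]$. At $\rho=8\sqrt{\eta L/\delta}$ the risk is at most $\delta/2+\delta^2\le\delta$. Thus
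$$\rho^*\le8\sqrt{\eta L/\delta}\qquad(\delta\ge2\eta).\tag{4}$$

### A.2. The Clipped Centroid

**Lemma A.1.** *Suppose $t\ge C(1+\sqrt\kappa)$ with $C$ sufficiently large. With probability at least $1-\delta/2$, every unit vector $v$ satisfies:*

*(i) $|\langle v,X_i-\bar X\rangle|\le t/2$ for at least $0.99k$ indices;*

*(ii) $|F_X(\bar X,v)|\le C(\kappa/t+\sqrt\kappa\,e^{-ct^2})$.*

*Proof.* Put $Z_i=X_i-\theta$, and let $Z_J$ be the matrix with rows $Z_i$ for $i\in J$.

*Step 1: large projections.* Apply (F1) to each set of size $j$, with $x^2=4j\log(ek/j)+6L$. There are at most $(ek/j)^j$ such sets. Outside an event of probability $\delta^3\sum_{j\ge1}e^{-j}\le\delta^3$, all nonempty $J$ satisfy
$$\|Z_J\|^2\le18\big(d+L+|J|\log(ek/|J|)\big).\tag{5}$$

Assume (5). For $\|v\|\le1$, let $J_v=\{i:|\langle v,Z_i\rangle|>t/4\}$ and $p=|J_v|/k$. Put $b=t^2/576$ and $M=\kappa+e^{-b}$. The inequality $p\log(e/p)\le bp+e^{-b}$ gives
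$$pt^2/16\le\|Z_{J_v}\|^2/k\le18M+pt^2/32.$$
Consequently,
$$|J_v|\le576\,kM/t^2,\qquad\|Z_{J_v}\|^2\le36\,kM.\tag{6}$$

*Step 2: the part removed by clipping.* Let $\zeta(x)=x-\psi(x)$. This function is odd, is 1-Lipschitz, and vanishes on $[-t,t]$. Put $U(v)=k^{-1}\sum_i\zeta(\langle v,Z_i\rangle)$.

If $e^{-b}\le\kappa$, then (6) and Cauchy–Schwarz give
$$|U(v)|\le k^{-1}\sqrt{|J_v|}\,\|Z_{J_v}\|\le CM/t\le C\kappa/t.$$

If $e^{-b}>\kappa$, multiply the $Z_i$ by independent random signs. This preserves their joint law and the event (5). Conditionally on the original $Z_i$, the process $U$ becomes a Rademacher sum. Only indices in $J_v\cup J_{v'}$ contribute to $U(v)-U(v')$. By (6), this increment has sub-Gaussian norm at most $C\sqrt{M/k}\,\|v-v'\|$. Now (F2) with $x^2=4L$ gives $\sup|U|\le C\sqrt{M\kappa}\le C\sqrt\kappa\,e^{-b/2}$, except with probability $\delta^3$.

*Step 3: centering.* Except with probability $\delta^3$, (F1) gives $\|\bar Z\|\le C\sqrt\kappa\le t/4$. Then $|\langle v,Z_i-\bar Z\rangle|\le t/2$ for $i\notin J_v$. By (6), $|J_v|\le k/100$, which proves (i).

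Replacing $Z_i$ by $Z_i-\bar Z$ changes $U(v)$ by at most
$$\|\bar Z\|\,|J_v|/k\le C\sqrt\kappa\,(\kappa+e^{-b})/t^2\le C(\kappa/t+\sqrt\kappa\,e^{-b}).$$
The centered projections sum to zero, so the sum of their $\psi$-values is minus the sum of their $\zeta$-values. This proves (ii). The exceptional probability is at most $3\delta^3\le\delta/2$. $\square$

Now choose $t$ by (2). For large $A$, Lemma A.1 applies, $\kappa/t\le\eta t/A^2$, and $\sqrt\kappa\,e^{-ct^2}\le\eta\le\eta t/A$. On the event of the lemma we may therefore assume $\sup_v|F_X(\bar X,v)|\le\eta t/4$.

We always have $|F_X-F_Y|\le2\eta t$. Comparing the minimizer $z$ with $\bar X$ in (3) gives $\sup_v|F_X(z,v)|\le4.25\,\eta t$. Write $\bar X-z=hv$ with $h\ge0$ and $\|v\|=1$. Monotonicity of $\psi$ and (i) give
$$0.99\min\{h,t/2\}\le F_X(z,v)-F_X(\bar X,v)\le4.5\,\eta t.$$
Since $\eta\le1/10$, the minimum cannot be $t/2$. Hence $\|z-\bar X\|\le5\eta t$.

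Also, $\langle\bar X-\theta,u\rangle\ge-2\sqrt{L/k}$ except with probability $\delta^2$. Lemma 3.2 now gives $\rho^*\le10\eta t+4\sqrt{L/k}$. Finally,
$$\log(e+\kappa/\eta^2)\le\log(e+H)+d/k+L/(k\eta^2),$$
so $\rho^*\le C\mathcal R(d/k)$ for every $\delta\le1/10$. Together with (4), this proves the upper bounds of Theorem 4.1. $\square$

## B. The Hidden-Block Lower Bound

In all lower bounds the selector leaves the components along $a$ unchanged. They are independent of everything else, so we count them among the rule's coins. Let $v$ be the normalized component of $a^{(1)}$ in $a^\perp$, or a fixed unit vector if that component is zero. By Lemma 3.2, the rule fails whenever $\langle v,\theta\rangle\le0$.

### B.1. Construction

Assume $\rho\le\sqrt{\eta d/k}/21$. Put
$$r=\lceil1/\eta\rceil,\qquad n=rs,\qquad\tau=13\rho/\sqrt d,\qquad\gamma=\sqrt{1-\tau^2n(r-1)}.$$
Then $k\le n\le1.1k$ and $r\le1.1/\eta$. It follows that $\tau^2nr\le1/2$ and $\gamma^2\ge1/2$.

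We generate the observations first and the offset afterwards. Draw $W,\xi,G_1,\dots,G_n\sim N(0,I_d)$ and a uniform $s$-subset $S\subset[n]$, all independently. Set
$$Y_i=\tau W+G_i,\qquad w_i=1-r\mathbf 1\{i\in S\},\qquad\theta=\tau^2\sum_iw_iG_i+\tau\gamma\xi.\tag{7}$$
Let $X_i=Y_i$ for $i\notin S$. For $i\in S$, let $X_i$ be $\theta$ plus fresh standard Gaussian noise. The rule receives $Y_1,\dots,Y_k$.

**Lemma B.1.** *We have $\theta\sim N(0,\tau^2I)$. Given $\theta$, the $X_i$ are independent with law $N(\theta,I)$.*

*Proof.* Given $S$, all variables are centered and jointly Gaussian. Since $\sum_iw_i^2=n(r-1)$, we have $\operatorname{Cov}(\theta)=\tau^2I$. For $i,j\notin S$,
$$\operatorname{Cov}(Y_i,\theta)=\tau^2I,\qquad\operatorname{Cov}(Y_i,Y_j)=(\tau^2+\mathbf 1\{i=j\})I.$$
Thus the vectors $Y_i-\theta$, for $i\notin S$, are independent standard Gaussians and are independent of $\theta$. The same holds after adding the fresh noises. The resulting law of $(\theta,X)$ does not depend on $S$. $\square$

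The samples $X$ and $Y$ differ in at most $s$ places. So the conditional law of $Y_{1:k}$ given $(\theta,X_{1:k})$ is a valid selector.

The Chernoff bound $P(\chi_d^2\le xd)\le(ex)^{d/2}$ gives $P(\|\theta\|<\rho)\le(e/169)^{d/2}\le e^{-2d}$. Define
$$V_S=\frac\tau\gamma\sum_iw_i\langle v,G_i\rangle,\qquad\text{so that}\qquad\langle v,\theta\rangle=\tau\gamma\,(V_S+\langle v,\xi\rangle).$$
The pair $(S,\xi)$ is independent of $(G,v)$. A rule with risk at most $\delta$ at radius $\rho$ therefore satisfies
$$E\,\Phi(-V_S)=P(\langle v,\theta\rangle\le0)\le\delta+e^{-2d}.\tag{8}$$

### B.2. Proof of Theorem 4.2(b)

Condition on $(G,v)$. Generate $S$ as a uniform block of a uniform partition of $[n]$ into $r$ blocks of size $s$. For each $i$, the weights $w_i$ sum to zero over the $r$ choices of block. Hence the $r$ values of $V_S$ sum to zero.

The two smallest values then satisfy $V_{(1)}+V_{(2)}\le0$, and
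$$\Phi(-V_{(1)})+\Phi(-V_{(2)})\ge\Phi(V_{(2)})+\Phi(-V_{(2)})=1.$$
Thus $E\,\Phi(-V_S)\ge1/r$. By (8), the risk is at least $1/r-e^{-2d}$. $\square$

### B.3. The Price of Confidence

**Lemma B.2.** *If $\delta\le1/10$ and $d\ge L$, then $\rho^*\ge c\sqrt{\eta\min\{d/k,L/\delta\}}$. If also $\delta\le\eta/2$, then $\rho^*\ge\sqrt{\eta d/k}/21$.*

*Proof.* Since $d\ge L$, we have $\delta+e^{-2d}\le\delta+\delta^2\le1.1\delta$. When $\delta\le\eta/2$, this is less than $1/r$, and Theorem 4.2(b) gives the second claim.

For the first claim, suppose a rule has risk at most $\delta$ at radius $\rho$. We may assume $\rho\le\sqrt{\eta d/k}/21$. Write $V=V_S$. Since $Ew_i=0$, we have $EV=0$. Sampling without replacement satisfies $\operatorname{Var}(\sum_{i\in S}x_i)\le r^{-1}\sum_ix_i^2$ for fixed $x_i$. Conditioning on $(G,v)$ and using (F1), we obtain
$$EV^2\le2\tau^2r\,E\|G\|^2\le C\,\frac{\rho^2(k+d)}{\eta d}.\tag{9}$$

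Put $x=\Phi^{-1}(1-3\delta)$, so that $x\ge c\sqrt L$. By (8) and Markov's inequality, $P(V\le0)\le3\delta$ and $P(V\le x)\le1/2$. Therefore
$$x/2\le EV_+=EV_-\le\sqrt{3\delta\,EV^2}.$$
Combining this with (9) gives
$$\rho^2\ge c\,\eta\,\frac d{k+d}\cdot\frac L\delta\ge\frac c2\,\eta\min\Big\{\frac dk,\frac L\delta\Big\}.\qquad\square$$

## C. The Remaining Lower Bounds

**Lemma C.1.** *For $\delta\le1/10$, we have $\rho^*\ge c\sqrt{L/k}$.*

*Proof.* Take $\theta=\pm\rho e_1$ with equal probability and make no replacements. A successful rule identifies the sign. The optimal test errs with probability $\Phi(-\rho\sqrt k)$. So risk at most $\delta$ requires $\rho\sqrt k\ge\Phi^{-1}(1-\delta)\ge c\sqrt L$. $\square$

**Lemma C.2.** *For every sufficiently small $\beta>0$, there are a number $\varepsilon\ge c\beta\eta\sqrt{\log(e+H)}$ and a density $q$ on $\mathbb R$ such that:*

*(i) the first five moments of $q$ and $\phi$ agree;*

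*(ii) $\mathrm{TV}(q,N(\varepsilon,1))\le C\beta\eta$;*

*(iii) $\chi:=\int(q-\phi)^2/\phi\le C\beta^2d/k$.*

*The permitted range of $\beta$ is universal, and $c,C$ do not depend on $\beta$.*

*Proof.* If $H<e^4$, take $q=\phi$ and $\varepsilon=\beta\eta$. Otherwise put $T=\frac12\sqrt{\log H}\ge1$ and $\varepsilon=\beta\eta T$. Then
$$\varepsilon e^{T^2}\le\beta\eta e^{2T^2}=\beta\sqrt{\min\{1,d/k\}}.\tag{10}$$

For $1\le j\le5$, let $m_j=\int x^j(\phi(x-\varepsilon)-\phi(x))\,dx$, so $|m_j|\le C\varepsilon$. Let $p_j$ be the polynomial of degree at most five with $\int_{-1}^1x^ip_j(x)\,dx=\mathbf 1\{i=j\}$ for $0\le i\le5$. Define
$$\Delta(x)=\mathbf 1\{|x|\le T\}\sum_{j=1}^5m_jT^{-j-1}p_j(x/T),\qquad q(x)=\phi(x-\varepsilon)-\Delta(x).$$
Then $\int q=1$ and (i) holds. Moreover $|\Delta|\le C\varepsilon/T^2$, so $\int|\Delta|\le C\varepsilon/T=C\beta\eta$. This gives (ii).

On $[-T,T]$ we have $\phi(x-\varepsilon)\ge ce^{-T^2}$. By (10), $q\ge0$ for small $\beta$. Finally,
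$$\chi\le2(e^{\varepsilon^2}-1)+2\int\Delta^2/\phi\le C\varepsilon^2e^{T^2},$$
and (10) gives (iii). $\square$

**Lemma C.3.** *For $\delta\le1/10$, we have $\rho^*\ge c\eta\sqrt{\log(e+H)}$.*

*Proof.* Take $\varepsilon$ and $q$ from Lemma C.2, and put $h=q/\phi$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and set $\theta=\varepsilon u$. Under $P_0$, the $Y_i$ are independent standard Gaussians, independent of $u$. Under $P_1$, their conditional density relative to this law is $\ell_u=\prod_ih(\langle u,Y_i\rangle)$.

*Step 1: the selector.* Given $u$, couple each row of $P_1$ maximally with a clean $N(\theta,I)$ row, independently across rows. By (ii) and Markov's inequality, more than $s$ rows differ with probability at most $C\beta$. On that event the selector returns the clean sample. The rule therefore succeeds with probability at most $P_1(\langle v,u\rangle>0)+C\beta$.

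*Step 2: moments of the overlap.* Let $u'$ be an independent copy of $u$, and put $R=\langle u,u'\rangle$. Let $\hat h_l$ be the orthonormal Hermite coefficients of $h$. Mehler's formula gives
$$E_0[\ell_u\ell_{u'}\mid u,u']=g(R)^k,\qquad g(R)=\sum_l\hat h_l^2R^l.$$
By (i), $\hat h_1=\dots=\hat h_5=0$, so $|g(R)-1|\le\chi R^6$. For small $\beta$, (iii) then gives
$$|g(R)^k-1|\le k\chi R^6e^{k\chi R^2}\le C\beta^2d\,R^6e^{dR^2/8}.$$

The even moments of $\sqrt d\,R$ are at most the standard Gaussian ones. In particular, $Ee^{dR^2/4}\le\sqrt2$. For $1\le j\le4$, define the tensor $T_j(Y)=E_u[(\ell_u-1)u^{\otimes j}]$. By Cauchy–Schwarz,
$$E_0\|T_j\|_F^2=E[R^j(g(R)^k-1)]\le C\beta^2d^{\,1-(j+6)/2}\le C\beta^2d^{-j}.$$
Put $y=\sqrt{d/3}\,\langle v,u\rangle$. However $v$ depends on the data and the coins,
$$|E_1y^j-E_0y^j|=(d/3)^{j/2}\,\big|E_0\langle v^{\otimes j},T_j\rangle\big|\le C\beta.\tag{11}$$

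*Step 3: from moments to the sign.* The polynomial
$$\pi(y)=1+\tfrac14y(y-1)^2(2y+3)=\tfrac14(y+1)^2(2y^2-5y+4)$$
is nonnegative everywhere and is at least one for $y\ge0$. It equals $1+\frac14(2y^4-y^3-4y^2+3y)$.

Under $P_0$, the odd moments of $y$ vanish, $E_0y^2=1/3$, and $E_0y^4\le1/3$. Hence $E_0\pi(y)\le5/6$. By (11),
$$P_1(y>0)\le E_1\pi(y)\le5/6+C\beta.$$
For a small universal $\beta$, Step 1 shows that every rule succeeds with probability less than $9/10$. Since $\|\theta\|=\varepsilon$, we conclude that $\rho^*\ge\varepsilon$. $\square$

**Completion of Theorem 4.1.** Lemmas C.1 and C.3 give the first two terms of $\mathcal R$. Lemma B.2 gives the third when $d\ge L$. When $d<L$, the third term is at most $\sqrt{L/k}$ and is covered by Lemma C.1. The largest of the three terms is at least a third of their sum, which proves the lower bounds. $\square$
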